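# Square-function Bounds for Potential-based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi and Lugosi (2003) bound the regret of a potential-based strategy by a sum, over rounds, of worst-case curvature terms. We replace this sum by a functional of the quadratic variations of the individual coordinates. A single strategy, with nothing to tune, keeps the largest regret below an entropy integral of these variations. The bound involves neither the horizon nor the dimension. It is optimal up to a constant factor for every profile of variations whose two largest entries agree. The same strategy meets, up to a constant, every bound on the largest regret that the original theorem gives with an increasing potential, and it can beat all of them by an unbounded factor. The method also works for matrix-valued regrets. For polynomial potentials it yields a Burkholder–Rosenthal inequality for matrix martingales with the optimal factor $\sqrt p$.

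**Keywords:** on-line learning, Blackwell's condition, second-order bounds, specialists, matrix martingales

## 1. Introduction

We work in the sequential decision problem of Cesa-Bianchi and Lugosi (2003). In round $t$ a decision maker takes a decision and an adversary answers with an outcome. Together they determine a *drift* $r_t\in\mathbb R^N$, which is then revealed. Its coordinates are regrets, and the aim is to keep those of $R_t=r_1+\dots+r_t$ small.

Their main theorem reads as follows. Let $\Phi(u)=\sum_i\phi(u_i)$, where $\phi\ge0$ is convex and twice differentiable. Let $f$ be increasing, concave and twice differentiable, and suppose that for all $s$

$$\sup_u f'(\Phi(u))\sum_{i=1}^N\phi''(u_i)\,r_{i,s}^2\le C(r_s).\tag{1}$$

If $\nabla\Phi(R_{s-1})\cdot r_s\le0$ for all $s$, then

$$f(\Phi(R_t))\le f(\Phi(0))+\frac12\sum_{s\le t}C(r_s).\tag{2}$$

Call such a triple $(\phi,f,C)$ *admissible* if $\phi$ is also nondecreasing and nonconstant. Let $M_t(\phi,f,C)$ be the supremum of $\max_i u_i$ over all $u$ that satisfy (2) in place of $R_t$. This is the best bound on the largest regret that (2) provides.

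Inequality (2) charges every round at the worst possible state. It therefore cannot tell whether the same coordinates keep moving or different ones take turns. We give bounds that depend instead on the quadratic variations $V_{i,t}=\sum_{s\le t}r_{i,s}^2$.

**Example.** In the specialists model of Freund et al. (1997), an expert's regret moves only in the rounds in which it is awake. Suppose that two unknown experts are always awake and that each of the others is awake for $t/\ln N$ rounds. If the variations are of these orders, every admissible triple has $M_t=\Omega(\sqrt t\,(\ln N)^{1/4})$. Our strategy has regret $O(\sqrt t+\ln N)$.

We use the following two conventions.

1. **Blackwell's condition.** A *strategy* computes a nonnegative weight $w_t$ from $r_1,\dots,r_{t-1}$. We assume that a decision can then be taken which guarantees
$$w_t\cdot r_t\le0.\tag{3}$$
This is the usual condition (Blackwell, 1956; Hart and Mas-Colell, 2001). It is the same as assuming that the condition for the polynomial potential can be met at every state.

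2. **Trace potentials.** Drifts may be Hermitian $N\times N$ matrices, with vectors identified with diagonal matrices. Weights are then positive semidefinite, $A\cdot B=\operatorname{tr}(AB)$, and $\Phi(A)=\operatorname{tr}\phi(A)$. Functions act on eigenvalues, and scalars stand for multiples of the identity. We write $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ for the eigenvalues, $\|A\|$ for the operator norm, and $\|A\|_p=(\operatorname{tr}|A|^p)^{1/p}$.

**Remark.** The closest earlier results are the second-order bounds that began with Cesa-Bianchi, Mansour and Stoltz (2007). Given a prior $\pi$, Squint (Koolen and van Erven, 2015) has regret against expert $i$ with leading term $\sqrt{V_{i,t}(\ln(1/\pi_i)+\ln\ln t)}$. See also Gaillard, Stoltz and van Erven (2014) and Chen, Luo and Wei (2021). Such bounds are better than ours for an individual expert of small variation. For the largest regret, however, they give $\sqrt{t\ln N}$ in the example whatever the prior, since the two busy experts may be those of least prior weight. Multi-scale algorithms (Bubeck et al., 2019) must be told the scale of each expert. Freund et al. (2026) and Luo (2026) measure variance under a distribution produced by the algorithm, which is not comparable with our measure. For matrices, Foster, Rakhlin and Sridharan (2018) obtain bounds of order $\sqrt{\|\sum_s r_s^2\|\ln N}$, and Minsker (2017) replaces $N$ by an effective rank in tail inequalities.

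Several of our tools are borrowed. Adding squared drifts to the regularizer follows Steinhardt and Liang (2014). Clipping at the previous scale follows Cutkosky (2019). The doubly exponential layers come from chaining (Dudley, 1967). Section 3 uses the good-$\lambda$ method of Burkholder and Gundy (1970), and Lemma 2 plays the role of the projections of Cuculescu (1971).

Section 2 proves the main theorem. Section 3 bounds the potentials themselves, and Section 4 gives the lower bound. Section 5 applies the results to repeated games and Section 6 to martingales. The letters $K$ and $c$ denote positive universal constants that may change from line to line.

## 2. General bounds

Let $V_t=\sum_{s\le t}r_s^2$ and $b_t=\max_{s\le t}\|r_s\|$. The *profile* $\sigma(t)=(\sigma_1\ge\sigma_2\ge\dots)$ lists the eigenvalues of $V_t^{1/2}$, followed by zeros. For any profile $\sigma$, put $N_\sigma(x)=\#\{i:\sigma_i>x\}$ and

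$$D_k(\sigma,b)=\int_0^\infty\sqrt{\ln\Big(1+\frac{N_\sigma(x)}k\Big)}\,dx+\int_0^b\ln\Big(1+\frac{N_\sigma(x)}k\Big)\,dx .$$

**Theorem 1.** For each $k\in\{1,\dots,N\}$ there is a strategy, with no other parameter, such that the following hold for all $t$ whenever (3) is satisfied.

(a) For vector or matrix drifts,
$$\frac1k\sum_{i\le k}\lambda_i(R_t)\le K\,D_k(\sigma(t),b_t).$$

(b) If $k=1$, $N\ge2$ and the drifts are vectors, then
$$\max_iR_{i,t}\le K\inf M_t(\phi,f,C),$$
where the infimum is over all admissible triples.

Part (b) rests on a lower bound for $M_t$, proved in the appendix. Define

$$\omega_n^2=\sum_{s\le t}\frac1n\sum_{i\le\min(n,N)}\lambda_i(r_s^2),\qquad n\ge1 .$$

**Proposition 1.** For vector drifts, every admissible triple satisfies
$$M_t^2\ge\frac{\omega_1}6\sum_{n=1}^{N-1}\omega_n\ln\Big(1+\frac1n\Big).$$

**Remark.** Since $\omega_n\ge\sigma_n$, the proposition gives $M_t^2\ge\sigma_1\sigma_N(\ln N)/6$. This proves the claim about $M_t$ in the example. The second integral in $D_1$ is at most $b\ln(1+N)$, so it does not grow with $t$ when the drifts are bounded. Our constants are larger than those of Cesa-Bianchi and Lugosi, and we make no claim about running time.

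### 2.1. A layered potential

The idea is to split each weight into layers according to its size, and to give every layer its own learning rate.

Fix numbers $L_j\ge1$ for $j\ge0$. Put $\varepsilon_0=1$ and $\varepsilon_{j+1}=e^{-L_j}\varepsilon_j$. On $[0,1]$ define

$$g_0(x)=x,\qquad g_j(x)=\frac{\varepsilon_jx}{\varepsilon_j+x}\quad(j\ge1),\qquad \tau_j=g_j-g_{j+1}.$$

Each $g_j$ is operator concave, because the matrix inverse is operator convex. Explicitly,

$$\tau_0(x)=\frac{x^2}{x+\varepsilon_1},\qquad \tau_j(x)=\frac{(\varepsilon_j-\varepsilon_{j+1})\,x^2}{(x+\varepsilon_j)(x+\varepsilon_{j+1})}\quad(j\ge1).$$

Hence $\tau_j$ is increasing and $\tau_j(x)/x^2$ is decreasing. Also $0\le\tau_j(x)\le g_j(x)\le\min(x,\varepsilon_j)$ and $\sum_j\tau_j(x)=x$.

Define $h_j$ by $h_j(0)=0$ and

$$h_j'(x)=\frac{\tau_j(x)}x+\int_0^x\frac{\tau_j(s)}{s^2}\,ds,\qquad\text{so that}\qquad h_j''(x)=\frac{\tau_j'(x)}x .$$

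The integral equals $\ln(1+x/\varepsilon_{j+1})-\ln(1+x/\varepsilon_j)$, with the second logarithm absent when $j=0$. Thus $0\le h_j'\le3L_j$ and $h_j'(\varepsilon_j/2)\ge\ln((2+e^{L_j})/3)\ge L_j/3$. It follows that

$$0\le h_j(x)\le3L_jx\ \text{ on }[0,1],\qquad h_j(x)\ge L_jx/6\ \text{ on }[\varepsilon_j,1].\tag{4}$$

Write $\Delta_j(u,w)=\operatorname{tr}[h_j(u)-h_j(w)-h_j'(w)(u-w)]$ for the Bregman divergence.

**Lemma 1.** If $0\preceq u,w\preceq I$, $\beta>0$ and $\|r\|\le\beta$, then
$$(\tau_j(u)-\tau_j(w))\cdot r\le2\beta\,\Delta_j(u,w)+\beta^{-1}g_j(u)\cdot r^2 .$$

*Proof.* Drop the index $j$. For scalars $x,y\in[0,1]$,

$$\Delta(y,x)=\int_x^y\Big(\frac ys-1\Big)\tau'(s)\,ds\ge\int_x^y\Big(\sqrt{\frac{\tau(y)}{\tau(s)}}-1\Big)\tau'(s)\,ds=\Big(\sqrt{\tau(y)}-\sqrt{\tau(x)}\Big)^2 .$$

The inequality holds because $\tau(s)/s^2$ decreases. When $y<x$, both the order of the integrands and the orientation are reversed.

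Apply this to each pair of eigenvalues of $u$ and $w$. Multiply by the squared modulus of the inner product of the two eigenvectors, and sum. With $P=\sqrt{\tau(u)}$ and $E=P-\sqrt{\tau(w)}$, the result is $\Delta(u,w)\ge\|E\|_2^2$. Since $\tau(u)-\tau(w)=PE+EP-E^2$,

$$(\tau(u)-\tau(w))\cdot r\le2\|rP\|_2\|E\|_2+\beta\|E\|_2^2\le2\beta\|E\|_2^2+\beta^{-1}P^2\cdot r^2 .$$

Finally, $P^2\preceq g(u)$. □

**Lemma 2.** Let $a>0$ and $Z_1,\dots,Z_n\succeq0$, and let $P_s$ be the projection onto the range of $Z_s$. If $\sum_sZ_s\preceq A$ and $aP_s\preceq A$ for every $s$, then
$$\sum_s\operatorname{tr}Z_s\le4\operatorname{tr}(A-a/2)_+ .$$

*Proof.* By scaling, take $a=1$. The function $F(x)=x/(1+x)$ is operator monotone, so $F(A)\succeq F(P_s)=P_s/2$. Hence $Z_s\cdot F(A)\ge\frac12\operatorname{tr}Z_s$. For $Z=\sum_sZ_s$ we get

$$\tfrac16\operatorname{tr}Z\le Z\cdot\big(F(A)-\tfrac13\big)\le A\cdot\big(F(A)-\tfrac13\big)_+\le\tfrac23\operatorname{tr}\big(A-\tfrac12\big)_+ .\qquad\square$$

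We now define the strategies. Layer $j$ has a *scale* $\beta_{j,t}\ge0$, which is computed from $r_1,\dots,r_t$ and is nondecreasing in $t$. We require that

$$S_t=\sum_jL_j\beta_{j,t}<\infty .$$

Let $[r]_\beta$ be $r$ with its eigenvalues clipped to $[-\beta,\beta]$. Put $X_{j,t}=[r_t]_{\beta_{j,t-1}}^2/\beta_{j,t-1}$, read as zero if $\beta_{j,t-1}=0$. The layer stores these matrices up to a capacity $a_{j,t}=5L_j\beta_{j,t}$, and the rest overflows. That is, $B_{j,0}=0$ and

$$O_{j,t}=(B_{j,t-1}+X_{j,t}-a_{j,t})_+,\qquad B_{j,t}=B_{j,t-1}+X_{j,t}-O_{j,t}.$$

On the set $\mathcal W=\{u:0\preceq u\preceq I,\ \operatorname{tr}u\le k\}$ define

$$H_t(u)=\sum_j\Big[2\beta_{j,t}\operatorname{tr}h_j(u)+B_{j,t}\cdot g_j(u)+a_{j,t}\operatorname{tr}\big(u-g_j(u)\big)\Big].$$

All terms are nonnegative. The last two add up to $a_{j,t}\operatorname{tr}u-(a_{j,t}-B_{j,t})\cdot g_j(u)$. This is convex in $u$ because $0\preceq B_{j,t}\preceq a_{j,t}$, which is the reason for the capacity. By (4), the series converges uniformly and

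$$0\le H_t(u)\le11\,S_t\operatorname{tr}u.\tag{5}$$

The potential is $\Psi_t(R)=\max_{u\in\mathcal W}\{u\cdot R-H_t(u)\}$. The weight $w_{t+1}$ is the maximizer at $R=R_t$. It is unique if some scale is positive, and otherwise any maximizer will do.

For $A\succeq0$ let

$$|A|_j=\max\{d\cdot A:\ 0\preceq d\preceq\varepsilon_j,\ \operatorname{tr}d\le k\}\le\min\{\varepsilon_j\operatorname{tr}A,\ k\|A\|\}.$$

**Lemma 3.** For arbitrary drifts, $\Psi_0(0)=0$ and
$$\Psi_t(R_t)-\Psi_{t-1}(R_{t-1})\le w_t\cdot r_t+\sum_j\Big[\varepsilon_j\operatorname{tr}O_{j,t}+2\big|(|r_t|-\beta_{j,t})_+\big|_j+2k(\beta_{j,t}-\beta_{j,t-1})\Big].$$

*Proof.* The first claim follows from (5). Write $w=w_t$, $u=w_{t+1}$, $r=r_t$, $\beta_j=\beta_{j,t-1}$ and $h=\sum_j2\beta_jh_j\in C^1[0,1]$.

The objective maximized by $w$ has the form $Q-\operatorname{tr}h$ with $Q$ concave. Compare its values at $w$ and at $w+\delta(u-w)$, and let $\delta\downarrow0$. This gives $Q(u)-Q(w)\le h'(w)\cdot(u-w)$, that is,

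$$u\cdot R_{t-1}-H_{t-1}(u)\le\Psi_{t-1}(R_{t-1})-\sum_j2\beta_j\Delta_j(u,w).$$

Scales and capacities do not decrease, so

$$H_t(u)-H_{t-1}(u)\ge\sum_jg_j(u)\cdot(B_{j,t}-B_{j,t-1})\ge\sum_j\big[g_j(u)\cdot X_{j,t}-\varepsilon_j\operatorname{tr}O_{j,t}\big].$$

Next, $u\cdot r=w\cdot r+\sum_j(\tau_j(u)-\tau_j(w))\cdot r$. In term $j$, apply Lemma 1 to $[r]_{\beta_j}$, which contributes nothing if $\beta_j=0$. The remainder satisfies

$$\pm(r-[r]_{\beta_j})\preceq(|r|-\beta_{j,t})_++(\beta_{j,t}-\beta_j),$$

and both $\tau_j(u)$ and $\tau_j(w)$ are feasible in the definition of $|\cdot|_j$. So term $j$ is at most

$$2\beta_j\Delta_j(u,w)+g_j(u)\cdot X_{j,t}+2\big|(|r|-\beta_{j,t})_+\big|_j+2k(\beta_{j,t}-\beta_j).$$

Substitute these estimates into $\Psi_t(R_t)=u\cdot R_{t-1}+u\cdot r-H_t(u)$. □

We will also need the following consequence of Lemma 2. Suppose the capacity of layer $j$ equals $a>0$ in rounds $s_1,\dots,s_2$, and let $A\succeq B_{j,s_1-1}+\sum_{s=s_1}^{s_2}X_{j,s}$. The overflows of these rounds sum to at most $A$. The projection $P_s$ onto the range of $O_{j,s}$ satisfies $aP_s\preceq B_{j,s}\preceq A$. Hence

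$$\sum_{s=s_1}^{s_2}\operatorname{tr}O_{j,s}\le4\operatorname{tr}(A-a/2)_+.\tag{6}$$

### 2.2. Proof of Theorem 1

*The strategy.* Take $L_j=2^j\ln4$, so that $\varepsilon_j=1/n_j$ with $n_j=4^{2^j-1}$. Define

$$e_{j,t}(\beta)=\varepsilon_j\operatorname{tr}\Big(\frac{V_t}\beta-L_j\beta\Big)_++\sum_{s\le t}\big|(|r_s|-\beta)_+\big|_j.\tag{7}$$

If $V_t=0$, set $\beta_{j,t}=0$. Otherwise let $\beta_{j,t}$ be the least $\beta\in\{4^m:m\in\mathbb Z\}$ such that

$$e_{j,t}(\beta)\le kL_j\beta.\tag{8}$$

It exists because $e_{j,t}(\beta)$ decreases from $\infty$ to $0$ as $\beta$ grows. It is nondecreasing in $t$ because $e_{j,t}$ is.

*The size of the scales.* Fix $t$ with $V_t\ne0$, and let $\bar\sigma_j^2$ be the mean of $\sigma_1^2,\dots,\sigma_{kn_j}^2$. For $y\ge\bar\sigma_j^2$ we have

$$\varepsilon_j\operatorname{tr}(V_t-y)_+\le k\bar\sigma_j^2.\tag{9}$$

Suppose that $\beta\ge\sqrt2\max\{\bar\sigma_j/\sqrt{L_j},\ \min(\bar\sigma_j,b_t)\}$. By (9), the first term of (7) is at most $k\bar\sigma_j^2/\beta\le kL_j\beta/2$.

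The second term vanishes if $\beta\ge b_t$. Otherwise $\beta^2\ge2\bar\sigma_j^2$. In that case apply Lemma 2 with $Z_s=r_s^2\,\mathbf 1(|r_s|>\beta)$, $a=\beta^2$ and $A=V_t$. Since $(|r_s|-\beta)_+\preceq Z_s/(4\beta)$, the second term is at most

$$\varepsilon_j\beta^{-1}\operatorname{tr}(V_t-\beta^2/2)_+\le k\bar\sigma_j^2/\beta\le kL_j\beta/2 .$$

So (8) holds for every such $\beta$, and therefore

$$S_t\le6\sum_j\Big(\sqrt{L_j}\,\bar\sigma_j+L_j\min(\bar\sigma_j,b_t)\Big).$$

For $j\ge1$ we have $\bar\sigma_j\le\sigma_{kn_{j-1}}+e^{-L_{j-1}/2}\bar\sigma_0$. Consequently

$$S_t\le K\bar\sigma_0+K\sum_j\Big(2^{j/2}\sigma_{kn_j}+2^j\min(\sigma_{kn_j},b_t)\Big).$$

Now write $\sigma_i=\int_0^\infty\mathbf 1(N_\sigma(x)\ge i)\,dx$. Minkowski's inequality gives $\bar\sigma_0\le\int_0^\infty\sqrt{\min(N_\sigma(x)/k,1)}\,dx$. For every $y\ge0$,

$$\sum_{j:\,n_j\le y}2^{j/2}\le K\sqrt{\ln(1+y)},\qquad\sum_{j:\,n_j\le y}2^j\le K\ln(1+y).$$

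Hence $S_t\le KD_k(\sigma(t),b_t)$. In particular $S_t$ is finite, so the strategy is well defined.

*The potential.* Fix $j$. Call an *epoch* a maximal run of rounds $s_1,\dots,s_2\le t$ in which $\beta_{j,s}$ has a constant value $\beta>0$. Rounds before the first epoch have zero drift and cost nothing.

The scale before an epoch is at most $\beta/4$. Thus $B_{j,s_1-1}\preceq\frac54L_j\beta$ and $X_{j,s_1}\preceq\frac14L_j\beta$, while $X_{j,s}\preceq r_s^2/\beta$ in the rest of the epoch. Apply (6) with $A=\frac32L_j\beta+V_{s_2}/\beta$ and $a=5L_j\beta$. It shows that the first two terms in the bracket of Lemma 3 sum, over the epoch, to at most

$$4e_{j,s_2}(\beta)\le4kL_j\beta .$$

The values of $\beta$ over the epochs sum to at most $\frac43\beta_{j,t}$. The third term telescopes to $2k\beta_{j,t}$. Therefore $\Psi_t(R_t)\le\sum_{s\le t}w_s\cdot r_s+8kS_t$.

In the definition of $\Psi_t$, take for $u$ the projection onto the top $k$ eigenvectors of $R_t$. By (5), for arbitrary drifts,

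$$\sum_{i\le k}\lambda_i(R_t)\le\sum_{s\le t}w_s\cdot r_s+19kS_t.\tag{10}$$

This proves (a).

*Part (b).* Let $k=1$. Then $\omega_{n_j}^2=\sum_s|r_s^2|_j\ge|V_t|_j=\bar\sigma_j^2$. If $L_j\beta^2\ge2\omega_{n_j}^2$, then (8) holds, by (9) and $(|r_s|-\beta)_+\preceq r_s^2/(4\beta)$. So $S_t\le6\sum_j\sqrt{L_j}\,\omega_{n_j}$.

The sequence $\omega_n$ is nonincreasing. Put $\Sigma=\sum_{n<N}\omega_n\ln(1+1/n)\ge\omega_1\ln2$. For $n\ge N$ we have $\omega_n=\omega_N\sqrt{N/n}$, so $\sum_{n\ge N}\omega_n\ln(1+1/n)\le3\omega_1\le5\Sigma$. For $j\ge1$,

$$L_j=2\sum_{n=n_{j-1}}^{n_j-1}\ln(1+1/n).$$

It follows that $\sum_jL_j\omega_{n_j}\le14\Sigma$. Finally,

$$\Big(\sum_j\sqrt{L_j}\,\omega_{n_j}\Big)^2\le2\omega_1\sum_j\sqrt{L_j}\,\omega_{n_j}\sum_{l\le j}\sqrt{L_l}\le7\omega_1\sum_jL_j\omega_{n_j}\le98\,\omega_1\Sigma .$$

Proposition 1 now gives $S_t\le KM_t$, and (10) finishes the proof. □

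## 3. Polynomial and exponential potentials

We turn to bounds on $\Phi(R_t)$ itself. Apart from a term for large jumps, the potential can be kept as small as if each coordinate were Gaussian with its own variance.

**Theorem 2.** Let $\phi(x)=\sum_l\alpha_l\,x_+^{p_l}$ be finite for all $x$, where $\alpha_l\ge0$ and $p_l\ge3$. Let $G$ be a standard normal variable. There is a strategy such that, under (3), for all $t$,

$$\Phi(R_t)\le\mathbb E\,\Phi\big(K|G|\,V_t^{1/2}\big)+\sum_{s\le t}\mathbb E\,\Phi\big(KG^2|r_s|\big).$$

**Remark.** The class contains the polynomial potentials with $p\ge3$. It also contains $e^{\eta x_+}$ with its first three Taylor terms removed. We do not treat $2\le p<3$. For $p=2$, inequality (2) already depends only on $V_t$.

*Proof.* Use the construction of Section 2.1 with $k=N$ and with scales $\beta_j>0$ that do not depend on time. Write $S=\sum_jL_j\beta_j$. Combine Lemma 3, inequality (5), and (6) with $A=V_t/\beta_j$. This gives

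$$\operatorname{tr}(R_t-11S)_+\le\Psi_t(R_t)\le\sum_{s\le t}w_s\cdot r_s+4\sum_je_{j,t}(\beta_j),\tag{11}$$

with $e_{j,t}$ as in (7).

Fix $p\ge3$. For each $\theta>0$ take $L_j=p$ and $\beta_j=2^{-j}\theta/(22p)$, so that $11S=\theta$. Call the resulting weights $w_t^\theta$. As unique maximizers, they are continuous in $\theta$ and in the past drifts. Define

$$W_t^{(p)}=p(p-1)\int_0^\infty\theta^{p-2}\,w_t^\theta\,d\theta .$$

To check convergence, let $w=w_{t+1}^\theta$ and suppose that $\|w\|\ge\varepsilon_j=e^{-pj}$. By (4) and $\Psi_t\ge0$,

$$\tfrac13\,p\beta_j\|w\|\le H_t(w)\le w\cdot R_t\le\|w\|\operatorname{tr}(R_t)_+ .$$

So $\|w\|<e^{-pj}$ as soon as $\theta>66\cdot2^j\operatorname{tr}(R_t)_+$. Since $\sum_j(2^{p-1}e^{-p})^j\le5/4$, we obtain

$$\|W_{t+1}^{(p)}\|\le2p\,\big(132\operatorname{tr}(R_t)_+\big)^{p-1}.\tag{12}$$

Integrate (11) against $p(p-1)\theta^{p-2}d\theta$, substituting $\theta=22p\,2^j\beta$ in term $j$. The two integrals that occur are

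$$p(p-1)\int_0^\infty\beta^{p-2}(x-\beta)_+\,d\beta=x_+^p,$$

$$p(p-1)\int_0^\infty\beta^{p-2}\Big(\frac v\beta-p\beta\Big)_+d\beta=\frac{2p(p-1)}{p-2}\Big(\frac vp\Big)^{p/2}\le4p\Big(\frac vp\Big)^{p/2}.$$

After using $|A|_j\le\varepsilon_j\operatorname{tr}A$, the sum over layers contributes the factor $4\sum_je^{-pj}(22p\,2^j)^{p-1}\le5(22p)^{p-1}$. Hence, for arbitrary drifts,

$$\operatorname{tr}(R_t)_+^p\le\sum_{s\le t}W_s^{(p)}\cdot r_s+(22\sqrt p)^p\operatorname{tr}V_t^{p/2}+(22p)^p\sum_{s\le t}\operatorname{tr}|r_s|^p.\tag{13}$$

For general $\phi$, use the weights $\sum_l\alpha_lW_t^{(p_l)}$, which are finite by (12). Add up the inequalities (13), and use $\mathbb E|G|^p\ge(c\sqrt p)^p$ and $\mathbb E|G|^{2p}\ge(cp)^p$. □

Corollary 1 of Cesa-Bianchi and Lugosi (2003) states that $\|(R_t)_+\|_p^2\le(p-1)\sum_s\|r_s\|_p^2$ for vectors. The next bound moves the sum inside the norm.

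**Corollary 1.** For every $p\ge3$ there is a strategy such that, under (3), for all $t$,

$$\|(R_t)_+\|_p\le22\sqrt p\,\big\|V_t^{1/2}\big\|_p+68\min\Big\{p\Big(\sum_{s\le t}\|r_s\|_p^p\Big)^{1/p},\ \Big(p\sum_{s\le t}\|r_s\|_p^2\Big)^{1/2}\Big\}.$$

*Proof.* Let $x_s=\|r_s\|_p$, $X^2=\sum_{s\le t}x_s^2$ and $m=\lceil p\rceil$. Let $\mu_s$ be the $m$-th largest of $x_1,\dots,x_s$, or zero if $s<m$. Run the strategy of (13), but ignore round $s$ in all later computations if $x_s>2\mu_s$.

Let $y_1\ge y_2\ge\dots$ be the ignored values. Looking at the latest of the rounds that carry $y_i,\dots,y_{i+m-1}$ shows that $y_i>2y_{i+m-1}$. So the ignored rounds add at most

$$2(y_1+\dots+y_{m-1})\le2\min\{p\max_sx_s,\ \sqrt p\,X\}$$

to $\|(R_t)_+\|_p$. In the other rounds $x_s\le2X/\sqrt p$. Over those rounds, $(\sum x_s^p)^{1/p}\le(2X/\sqrt p)^{1-2/p}X^{2/p}\le3X/\sqrt p$. Apply (13) to them. □

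**Remark.** Since $\|V_t^{1/2}\|_p^2\le\sum_s\|r_s\|_p^2$, this bound never exceeds the original one by more than a constant factor. If disjoint pairs of coordinates take turns to move by one unit, it is smaller by a factor of order $N^{1/2-1/p}$ for large $t$.

## 4. Lower bounds

Both integrals in Theorem 1 are needed, already for vectors.

**Theorem 3.** Let $\sigma_1=\sigma_2\ge\dots\ge\sigma_N\ge0$ and $b>0$. For every strategy there are $t$ and vector drifts satisfying (3) such that $b_t\le b$, the profile $\sigma(t)$ is at most $\sigma$ entrywise, and
$$\max_iR_{i,t}\ge c\,D_1(\sigma,b).$$

*Proof.* It suffices to match each integral separately. Note that $N_\sigma(x)$ never equals 1.

*The second integral.* Start with all coordinates active. When $n\ge2$ of them are active, put $x_n=\frac12\min(\sigma_n,b)$. Give drift $-x_n$ to the active coordinate of largest weight, $x_n/(n-1)$ to the other active ones, and zero to the rest. Then (3) holds. Deactivate the coordinate that received $-x_n$, and repeat.

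The coordinate removed at size $n$ has variation at most $(1+\pi^2/6)x_n^2\le\sigma_n^2$. The last survivor has variation at most $\sigma_1^2$. Its regret is

$$\sum_{n=2}^N\frac{x_n}{n-1}=\frac12\int_0^b\sum_{n=2}^{N_\sigma(x)}\frac1{n-1}\,dx\ge\frac14\int_0^b\ln(1+N_\sigma(x))\,dx .$$

*The first integral.* Let $m_{-1}=1$ and $m_j=2^{2^j}$, and let $J$ be the largest index with $m_J\le N$. Put $d_j=(\sigma_{m_j}^2-\sigma_{m_{j+1}}^2)^{1/2}$. We run a tournament with a fixed bracket and stages $j=J,\dots,0$, each lasting $T$ rounds.

In stage $j$, there are $m_j$ active coordinates. In each round they receive independent symmetric losses $\ell_i=\pm d_j/(2\sqrt T)$. Their drifts are $\hat\ell-\ell_i$, where $\hat\ell$ is the weighted mean of the active losses, or zero if their total weight is zero. Inactive coordinates have zero drift. Then (3) holds, and $b_t\le b$ for large $T$.

The active coordinates are divided into $m_{j-1}$ equal groups. In each group, the one with the least loss during the stage advances. A coordinate whose last stage is $j$ has variation at most $\sum_{l\ge j}d_l^2=\sigma_{m_j}^2$. So the profile is at most $\sigma$.

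The sum of the $\hat\ell$ has mean zero. The group from which the champion comes in stage $j$ depends only on later losses. By the central limit theorem, for large $T$ its expected loss in that stage is at most $-c\,d_j\sqrt{\ln(m_j/m_{j-1})}$. Its expected regret is therefore at least $c\sum_j2^{j/2}d_j$. Since $\sigma_{m_j}\le\sum_{l\ge j}d_l$,

$$\int_0^\infty\sqrt{\ln(1+N_\sigma(x))}\,dx\le K\sum_j2^{j/2}\sigma_{m_j}\le K\sum_j2^{j/2}d_j .$$

Some realization of the losses attains the expectation. □

## 5. Applications to repeated games

Consider the generalized regret of Cesa-Bianchi and Lugosi (2003, Section 6.2). A player draws an action from a distribution $p_t$ on a finite set, and action $a$ has loss $\ell_t(a)\in[0,1]$. Before the draw, expert $i$ recommends an action $f_{i,t}$ and announces activations $A_i(a,t)\in\{0,1\}$. The drift is

$$r_{i,t}=\sum_ap_{a,t}\,A_i(a,t)\big(\ell_t(a)-\ell_t(f_{i,t})\big).$$

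Let $T_i$ be the number of rounds up to $t$ in which some activation of expert $i$ is nonzero.

**Corollary 2.** Without knowing $t$ or the numbers $T_i$, the player can ensure that for all $t$

$$\max_iR_{i,t}\le K\int_0^\infty\sqrt{\ln\big(1+\#\{i:T_i>x^2\}\big)}\,dx+K\ln(1+N).$$

*Proof.* We meet (3) as in Theorem 3 of that paper. Let $p_t$ be stationary for the continuous-time chain that jumps from $a$ to $a'$ at rate $\sum_iw_{i,t}A_i(a,t)\mathbf 1(f_{i,t}=a')$. Then $w_t\cdot r_t=0$ for all losses. Apply Theorem 1 with $k=1$, $V_{i,t}\le T_i$ and $b_t\le1$. □

**Example.** ON-LINE PRINCIPAL COMPONENTS. In the game of Warmuth and Kuzmin (2008), the player picks a random projection of rank $k$ and gains its inner product with a matrix $r_t\succeq0$. Enlarge $w_t$ to a matrix of trace $k$ in $\mathcal W$. This can only increase the gain, and the enlarged matrix is a mixture of such projections. By (10), the expected regret is at most $KkD_k(\sigma(t),b_t)$. This depends on the spectrum of $\sum_sr_s^2$ and not on the ambient dimension.

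## 6. Potentials and martingales

Regret bounds are known to imply martingale inequalities (Beiglböck and Siorpaes, 2015; Foster, Rakhlin and Sridharan, 2018). For scalars, (13) is a pathwise form of an inequality of Pinelis (1994). For matrices, the Burkholder–Rosenthal inequality is due to Junge and Xu (2003), and Randrianantoanina (2007) proved it with a constant of order $p$. Junge and Zeng obtained the factor $\sqrt p$ for independent summands (2013), and for martingales under a uniform bound on the conditional variance (2015). We know of no earlier proof of the dimension-free martingale inequality below. The order $\sqrt p$ is optimal, as a Gaussian variable shows.

For a random matrix $X$, write $\|X\|_{L_p}=(\mathbb E\operatorname{tr}|X|^p)^{1/p}$.

**Corollary 3.** Let $r_1,\dots,r_t$ be Hermitian martingale differences, and put $\delta=(\sum_s\|r_s\|_{L_p}^p)^{1/p}$. For $p\ge3$,

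$$\|R_t\|_{L_p}\le44\sqrt p\,\big\|V_t^{1/2}\big\|_{L_p}+44\,p\,\delta .$$

For $p\ge6$,

$$\|R_t\|_{L_p}\le K\sqrt p\,\Big\|\Big(\sum_s\mathbb E_{s-1}r_s^2\Big)^{1/2}\Big\|_{L_p}+Kp\,\delta .$$

*Proof.* Assume $\delta<\infty$. By (12), each $W_s^{(p)}\cdot r_s$ is integrable, and it has mean zero. Take expectations in (13) for $(r_s)$ and for $(-r_s)$. This gives the first inequality.

For the second, let $q=p/2$, $z_s=r_s^2$ and $z_s'=\mathbb E_{s-1}z_s$. Put $X=\|\sum_sz_s\|_{L_q}$ and $Y=\|\sum_sz_s'\|_{L_q}$. The matrix $\sum_sz_s^2$ is the product of the block row $(z_s^{1/2})$, the block diagonal $(z_s)$ and the block column $(z_s^{1/2})$. Hölder's inequality gives $\|\sum_sz_s^2\|_{L_{q/2}}\le X\delta^2$. In the same way, with Jensen's inequality, $\|\sum_s(z_s')^2\|_{L_{q/2}}\le Y\delta^2$.

Apply the first inequality with exponent $q$ to the differences $z_s-z_s'$. Since $(z_s-z_s')^2\preceq2z_s^2+2(z_s')^2$,

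$$X-Y\le44\,\delta\sqrt{2q(X+Y)}+88\,q\,\delta^2\le\tfrac12(X+Y)+Kp\,\delta^2 .$$

Hence $\|V_t^{1/2}\|_{L_p}^2=X\le3Y+Kp\,\delta^2$. Substitute this into the first inequality. □

## Appendix

*Proof of Proposition 1.* Assume that $\omega_1>0$ and $M_t<\infty$, and write $\Theta=\sum_{s\le t}C(r_s)$. After subtracting a constant from $\phi$ and translating the argument of $f$, we may assume that $\inf\phi=0$.

Fix $n\le N$ and a point $x$ with $\phi(x)>0$. In (1), set $u_i=x$ on the $n$ coordinates where $r_{i,s}^2$ is largest, and send the other coordinates to $-\infty$. Summing over $s$ gives

$$n\omega_n^2\,f'(n\phi(x))\,\phi''(x)\le\Theta .$$

Since $f'$ is nonincreasing, we also have $n\omega_n^2f'(n\phi(x))\phi''(x')\le\Theta$ for all $x'\le x$ with $\phi(x')>0$. Multiply by $2\phi'(x')$ and integrate over these $x'$. Both $\phi$ and $\phi'$ vanish at the left end, so

$$n\omega_n^2\,f'(n\phi(x))\,\phi'(x)^2\le2\Theta\,\phi(x).$$

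In particular $\Theta>0$. Let $\xi$ be the inverse function of $\phi$, defined on $(0,\infty)$, and let $\rho(y)=yf'(y)$. The last display says that

$$\xi'(z)\ge\frac{\omega_n}z\sqrt{\frac{\rho(nz)}{2\Theta}},\qquad z>0.\tag{14}$$

Put $y_0=N\phi(0)$ and $y_1=\phi(M_t)$. Every vector with a coordinate above $M_t$ violates (2). Let that coordinate decrease to $M_t$ and send the others to $-\infty$. This gives $f(y_1)-f(y_0)\ge\Theta/2$. We also have $M_t\ge\int_{\phi(0)}^{y_1}\xi'(z)\,dz$. Let $\rho^*$ be the supremum of $\rho$ on $(y_0,y_1]$. We bound the integral in two ways.

First, fix $y\in(y_0,y_1]$. For $n<N$ and $z\in[y/(n+1),y/n]$ we have $\rho(nz)\ge\rho(y)/2$. These intervals lie in $(\phi(0),y_1]$. Use (14) on each of them and take the supremum over $y$:

$$M_t\ge\sqrt{\frac{\rho^*}{4\Theta}}\ \sum_{n<N}\omega_n\ln\Big(1+\frac1n\Big).$$

For $N\ge2$ this shows that $\rho^*<\infty$, and for $N=1$ there is nothing to prove.

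Second, (14) with $n=1$ gives

$$M_t\ge\frac{\omega_1}{\sqrt{2\Theta\rho^*}}\int_{y_0}^{y_1}\frac{\rho(z)}z\,dz\ge\omega_1\sqrt{\frac\Theta{8\rho^*}} .$$

Multiply the two bounds and use $\sqrt{32}<6$. □
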